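# Optimal Schedule Refinement from Layer-Wise and Matrix Gradient Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedule refinement turns the gradient norms of one training run into a learning rate schedule for the next. A run can record much more than one norm per step, such as a norm for every layer or a full second-moment matrix. We determine the best possible use of this information in non-smooth stochastic convex optimization. For **every** sequence of second-moment matrices, commuting or not, we give the dimension-free minimax error over **all** algorithms, up to a factor $O(\log^3T)$. The answer is an explicit convex program, and it is attained by linear decay combined with random replay of earlier iterates. When only the scale of the matrices changes, the refined schedule is exactly minimax optimal at every horizon. When their shape drifts slowly, one fixed preconditioner and one scalar schedule attain the sharp leading constant. When it changes quickly, every deterministic optimizer can be stuck at $T^{-1/4}$, whatever its per-layer schedules, while replay achieves $\tilde O(T^{-1/2})$.

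## 1 Introduction

Preconditioned stochastic gradient descent takes steps

$$x_{t+1}=x_t-\eta_tAg_t,$$

where $g_t$ is a stochastic subgradient. The matrix $A$ divides the step among directions, and the schedule $\eta_t$ divides it over time.

Defazio, Cutkosky, Mehta and Mishchenko (2023) showed how to choose the schedule when the gradient norms $G_t$ are known from an earlier run. Their *refined* schedule is $\eta_t\propto G_t^{-2}\sum_{p>t}G_p^{-2}$. From initial distance $D$ it has last-iterate error at most $D(\sum_tG_t^{-2})^{-1/2}$, and for constant norms it reduces to linear decay. Two questions remain.

1. Refinement minimizes an upper bound. Could a different algorithm make better use of the same norms?
2. Different layers, and different directions within a layer, are noisy at different times. Should each have its own schedule? More generally, what is the best optimizer given the whole sequence of second-moment matrices?

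The second question does not reduce to the first. Convexity controls the loss through whole subgradients, so one layer's gradient from early in the run cannot simply be paired with another's from late in the run. In fact, reordering the same noise matrices can change the optimal error from a constant to $\tilde O(T^{-1/2})$.

### Contributions

**The minimax rate.** We characterize the optimal error for every sequence of second-moment matrices, with no loss in the number of layers or in any condition number (Theorem 1).

**When one schedule suffices.** Scalar refinement is exactly optimal among all algorithms (Corollary 3). For slowly drifting matrices, a fixed preconditioner with a scalar schedule is optimal to leading order (Corollary 4).

**When no schedule suffices.** For general sequences, all deterministic optimizers can be polynomially suboptimal (Theorem 5).

### 1.1 Notation

Parameters are matrices $x\in\mathbb R^{n\times d}$, with $\langle x,y\rangle=\operatorname{tr}(x^\top y)$. The rows may be $n$ flattened layers or the rows of one weight matrix. We write $\preceq$ for the semidefinite order, $\|\cdot\|_{\rm tr}$ for the nuclear norm, and $|x|_A^2=\operatorname{tr}(x^\top Ax)$. The simplex on $[T]=\{1,\dots,T\}$ is $\Delta$. For an integer interval $I=[a,b]$, put $w(I)=w_{a:b}=\sum_{t\in I}w_t$ and $I^\circ=[a,b-1]$.

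A *profile* consists of $n\times n$ matrices $\Lambda\succ0$ and $M_1,\dots,M_{T-1}\succeq\Lambda$. We set $M_T=\Lambda$.

Distance to the solution is described by a compact convex set $\mathcal K$ of positive semidefinite matrices. We assume that it contains a positive definite matrix, and that $0\preceq U'\preceq U\in\mathcal K$ implies $U'\in\mathcal K$.

An *instance* is a convex $f$ with a fixed choice of subgradient $\nabla f$, a minimizer $x_*$ with $x_*x_*^\top\in\mathcal K$, and an oracle. The $t$-th call, made at any point $x$, returns $g_t$ such that, given the past,

$$\mathbb E[g_t]=\nabla f(x),\qquad \mathbb E[g_tg_t^\top]\preceq M_t,\qquad \nabla f(x)\nabla f(x)^\top\preceq\Lambda. \tag{1}$$

An algorithm knows $\mathcal K$ and the profile, and may be randomized. It queries $x_1,\dots,x_{T-1}$ and outputs $x_T$. With $f_*=f(x_*)$, the minimax error is

$$\mathcal E=\sup_d\ \inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \mathbb E[f(x_T)-f_*].$$

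The set $\mathcal K$ enters the results only through

$$\nu(S)=\max_{U\in\mathcal K}\operatorname{tr}\big[(S^{1/2}US^{1/2})^{1/2}\big].$$

This function is monotone, and $\nu(cS)=\sqrt c\,\nu(S)$. The main examples are:

| Assumption on $x_*$ | $\nu(S)$ |
|---|---|
| Frobenius norm at most $D$ | $D\sqrt{\operatorname{tr}S}$ |
| Spectral norm at most $D$ | $D\operatorname{tr}(S^{1/2})$ |
| Row $i$ has norm at most $D_i$ | $\sum_iD_i\sqrt{S_{ii}}$ for diagonal $S$ |

In the last case, for a diagonal profile, all results remain true if the two inequalities in (1) are assumed only for diagonal entries. The upper bounds then use a diagonal $A$ and involve no other entries, and the lower bounds pass to the larger class. This covers the setting where only per-layer norms are known.

## 2 Main Analytical Result

For an interval $I\subseteq[T]$, define

$$C_I=\Big(\Lambda^{-1}+\sum_{t\in I^\circ}M_t^{-1}\Big)^{-1}.$$

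This measures the uncertainty left in a single gradient after all calls in $I^\circ$ are spent on it.

Let $\ell=1+\lceil\log_2T\rceil$. For each $k=0,\dots,\ell-1$, cut $[T]$ into consecutive intervals of length $2^k$, the last possibly shorter. Let $\mathcal D$ be the family of all these intervals, counted with multiplicity. Each $t$ lies in exactly $\ell$ of them. Put

$$S(w)=\sum_{J\in\mathcal D}w(J)^2C_J,\qquad \Phi=\min_{w\in\Delta}\nu(S(w)).$$

**Theorem 1.** *For every profile and every $\mathcal K$,*

$$\frac{\Phi}{11\sqrt\ell}\ \le\ \mathcal E\ \le\ 5\,\ell^{5/2}\,\Phi .$$

*Algorithm 1 attains the upper bound. The lower bound holds already for independent additive Gaussian noise.*

The proofs are given in Appendices B–F. The minimization defining $\Phi$ is a convex program. Inside an interval, noise combines by a matrix harmonic sum, so every direction benefits from its own quiet steps. Across intervals, all directions share the same scalar weights $w$.

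The algorithm runs linear decay on a virtual clock whose speed is set by $w$. It spends its oracle calls on randomly chosen earlier iterates.

---

**Algorithm 1: Refinement with Replay**

**Input:** $w\in\Delta$ and $A\succ0$.

Set $N=2^\ell$, $n_t=\lfloor Nw_{1:t}\rfloor$ and $\lambda_k=(1+1/\ell)^{\ell-k}$. Form the complete binary tree with leaves $1,\dots,N$. A node $B=[a,b]$ *owns* the calls $t$ with $a\le n_t<b$. Let

$$C(B)=\Big(\Lambda^{-1}+\sum_{t\text{ owned by }B}M_t^{-1}\Big)^{-1}.$$

Initialize $y_0=z_0=0$ and all accumulators $\hat\Gamma_B=0$. Execute $\mathrm{Run}(\text{root},0)$ and output $y_N$.

**$\mathrm{Run}(P,z)$, for $P$ of height $k\ge1$ with left child $B$ and right child $B'$:**

1. $\tilde\Gamma_B\leftarrow\mathrm{Run}(B,z)$.
2. $\tilde\Gamma_{B'}\leftarrow\mathrm{Run}(B',\,z-\lambda_kA\tilde\Gamma_B)$.
3. Return $\hat\Gamma_B+\tilde\Gamma_{B'}$.

**$\mathrm{Run}(s,z)$, for a leaf $s$:**

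1. Set $z_s=z$ and $y_s=y_{s-1}+\big(1-\frac{s-1}N\big)(z_s-z_{s-1})$.
2. For each call $t$ with $n_t=s$, draw $k$ uniformly from $\{0,\dots,\ell-1\}$, and let $B'$ be the node of height $k$ containing $s$. If $B'$ is a right child and owns $t$, draw $r$ uniformly from its sibling $B$, query $y_r$, and add $\frac{\ell|B|}N\,C(B')M_t^{-1}g_t$ to $\hat\Gamma_B$.
3. Return $0$.

All other calls are made at $0$ and ignored.

---

### 2.1 When a single schedule is optimal

The direct matrix analogue of refinement starts at $x_1=0$ and sets

$$x_{t+1}=x_t-w_t\,w_{t+1:T}\,Ag_t. \tag{2}$$

With the best $w\in\Delta$ and $A\succ 0$, the analysis of Defazio et al. bounds its error by

$$\Psi=\min_{w\in\Delta}\nu\Big(\sum_{t=1}^Tw_t^2M_t\Big).$$

For fixed $A$, the best weights are $w_t\propto1/\operatorname{tr}(AM_t)$. The following lower bound has no logarithmic or constant loss, so it can be compared directly with $\Psi$.

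**Theorem 2.** *Partition $[T]$ into intervals $I$. For each $I$ choose $0\prec\Lambda_I\preceq\Lambda$, and numbers $p_t\in(0,1]$ with $\Lambda_I\preceq p_tM_t$ for $t\in I^\circ$. Then*

$$\mathcal E\ \ge\ \min_{w\in\Delta}\nu\Big(\sum_I\frac{w(I)^2\Lambda_I}{1+p(I^\circ)}\Big).$$

**Corollary 3.** *If every $M_t$ is a multiple of $\Lambda$, then $\mathcal E=\Psi$. In particular, for $L$-Lipschitz $f$ with $\|x_*\|\le D$ and $\mathbb E\|g_t\|^2\le G_t^2$, where $G_t\ge L$,*

$$\mathcal E=D\Big(L^{-2}+\sum_{t<T}G_t^{-2}\Big)^{-1/2}.$$

*The last iterate of SGD with the refined schedule attains this value.*

**Corollary 4.** *In Theorem 2, suppose also that every $I$ satisfies $p(I^\circ)\ge h>0$ and $p_tM_t\preceq\kappa\Lambda_I$ for $t\in I^\circ$. Then*

$$\mathcal E\le\Psi\le\sqrt{\kappa(1+1/h)}\;\mathcal E.$$

*In particular, if $M_t=M(t/T)$ for $t<T$, with $\Lambda$ and a continuous $M:[0,1]\to\{M\succeq\Lambda\}$ fixed, then $\Psi/\mathcal E\to1$ as $T\to\infty$.*

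The eigenvectors of $M$ may rotate, and its eigenvalues may move in opposite directions. Even so, no time-varying preconditioner improves the leading worst-case constant of (2).

### 2.2 Separate schedules for separate layers

Consider two layers with $D_1=D_2=1$, $\Lambda=\mathrm{Id}$ and $T$ even. Suppose $T/2$ calls have $M_t=\operatorname{diag}(1,T)$ and the others have $M_t=\operatorname{diag}(T,1)$. If $f$ is a sum of one function per layer, refining each layer separately gives error at most $\sqrt{8/T}$, in any order of the calls.

For general convex $f$, the order matters.

- Suppose all calls of the first kind come first. Apply Theorem 2 to the two halves, with $p_t=1/T$ and $\Lambda_I=M_t/T$. By symmetry and convexity the best weights are equal on the two halves, which gives $\mathcal E\ge\sqrt{2/3}$.
- Suppose the two kinds alternate. Then $C_J\preceq2\,\mathrm{Id}/|J|$, and uniform weights give $\Phi\le\sqrt{8\ell/T}$. Hence $\mathcal E=\tilde O(T^{-1/2})$.

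Fast variation can therefore be exploited. Per-layer schedules are not enough to exploit it in general.

**Theorem 5.** *Let $T=b^2$ for an integer $b\ge2$. Take two layers with $D_1=D_2=1$ and $\Lambda=\operatorname{diag}(1,1/b)$. Let $M_t=\Lambda$ if $b$ divides $t$, and $M_t=\operatorname{diag}(1,2T/b)$ otherwise. Algorithm 1 has error at most $10\ell^3T^{-1/2}$. For $d>2T$, every algorithm without internal randomness has worst-case error at least $\frac12T^{-1/4}$.*

The lower bound covers SGD, Adam and Shampoo with any deterministic per-layer schedules, momentum, gradient accumulation or averaging.

## 3 Discussion

Optimizers are usually built from a preconditioner and a scalar schedule. Corollary 4 gives a worst-case justification for this design: under slow drift, nothing more general gains at leading order.

The relevant time scale is the number of calls needed to estimate one gradient, roughly the ratio of $M_t$ to $\Lambda$. Changes of shape much slower than this offer no gain beyond (2). Faster changes can offer a polynomial gain. Different directions may have different time scales, and $\Phi$ accounts for all of them together.

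The factor $\sqrt\ell$ in the lower bound of Theorem 1 is necessary. For $n=1$ and $M_t=\Lambda=D=1$, we have $\Phi=\sqrt{\ell/T}$ and $\mathcal E=1/\sqrt T$. We do not know the best logarithmic factor in the upper bound.

## 4 Related Work

The closest work is Defazio et al. (2023). The reduction in Lemma 6 and the refined schedule are theirs. They also optimize scalar weights for a given per-coordinate method, but prove no profile-dependent lower bound. Zhang et al. (2022) earlier studied step sizes adapted to time-varying scalar noise. Wen et al. (2026) study the joint design of data and learning rate schedules.

Zamani and Glineur (2023) proved that linear decay is optimal for the deterministic subgradient method. The matching exact lower bound is due to Drori and Teboulle (2016), and corresponds to $G_t=L$ in Corollary 3. Grimmer and Shen (2026) and Condat and Richtárik (2026) find exact worst cases and optimal step sizes for SGD and proximal SGD. Their optimum is over scalar schedules, whereas ours is over all algorithms. The classical stochastic lower bounds (Nemirovski and Yudin, 1983; Agarwal et al., 2012) concern stationary noise. Bounds of the form $\operatorname{tr}(S^{1/2})$ are familiar from adaptive preconditioning (Duchi et al., 2011; Gupta et al., 2018).

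Several tools are borrowed. Our hard functions build on the max-type chains of Nemirovski and Yudin. We hide them by random rotation, as in Woodworth and Srebro (2016), and handle distant queries with a norm term, as in Diakonikolas and Guzmán (2020). Arjevani et al. (2023) use noise to slow progress along a chain. Algorithm 1 uses the classical linear Bayes estimator and a tree of partial sums like that of Dwork et al. (2010). Querying parts of a problem at different rates is the idea behind gradient sliding (Lan, 2016).

## A Limitations

The profile must bound the second moments at whichever points are queried. This formalizes the assumption behind refinement that the statistics of one run carry over to the next. If both $\Lambda$ and the $M_t$ are overestimated by a factor $c$, the guarantees worsen by $\sqrt c$.

The upper bounds hold for every width $d$, but the lower bounds need large $d$. They do not settle the case $d=1$, where every coordinate has its own profile. All results concern worst-case convex problems, and we make no empirical claims. Algorithm 1 also needs access to past iterates.

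## B Reduction and Duality Lemmas

**Lemma 6** (Defazio et al., 2023, Theorem 1). *Let $w\in\Delta$, let $z_1,\dots,z_T$ be arbitrary, and set $x_1=z_1$ and $x_{t+1}=x_t+w_{t+1:T}(z_{t+1}-z_t)$. Then*

$$f(x_T)-f_*\le\sum_{t=1}^Tw_t\langle\nabla f(x_t),z_t-x_*\rangle.$$

*Proof.* We use a moving comparator, as Zamani and Glineur do. By induction, $x_t=\sum_{s<t}w_sz_s+w_{t:T}z_t$. Put $v_t=\sum_{s<t}w_sz_s+w_{t:T}x_*$, so that $v_1=x_*$ and $v_{T+1}=x_T$. If $w_t=0$, then $v_{t+1}=v_t$. Otherwise $v_{t+1}=v_t+\frac{w_t}{w_{t:T}}(x_t-v_t)$, and convexity gives

$$f(v_{t+1})-f(v_t)\le\frac{w_t}{w_{t:T}}\big(f(x_t)-f(v_t)\big)\le w_t\langle\nabla f(x_t),z_t-x_*\rangle.$$

Sum over $t$. ∎

The next lemma uses the minimax theorem in the following form: infimum and supremum commute for a continuous convex–concave function on a product of convex sets, one of which is compact.

**Lemma 7.** *(a) For $S\succ0$,*

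$$\nu(S)=\min_{A\succ0}\tfrac12\Big[\max_{U\in\mathcal K}\operatorname{tr}(A^{-1}U)+\operatorname{tr}(AS)\Big].$$

*(b) Let a finite family of sets $J$ cover $[T]$, let $B_J\succ0$, and put $V=\min_{w\in\Delta}\nu(\sum_Jw(J)^2B_J)$. There are $u_J\in\mathbb R^{n\times n}$ such that each $B_J^{1/2}u_J$ is symmetric positive semidefinite, and*

$$\sum_Ju_Ju_J^\top\in\mathcal K,\qquad \sum_{J\ni t}\operatorname{tr}(B_J^{1/2}u_J)\ge V\quad\text{for all }t.$$

*Proof.* (a) Fix $U$, put $X=S^{1/2}US^{1/2}$, and substitute $A=S^{-1/2}A'S^{-1/2}$. The expression becomes $\frac12[\operatorname{tr}(A'^{-1}X)+\operatorname{tr}A']$, whose infimum is $\operatorname{tr}(X^{1/2})$. Now exchange $\inf_A$ and $\max_U$. The infimum is attained because $\mathcal K$ contains a positive definite matrix, which makes the objective coercive.

(b) Write $u=(u_J)_J$ as one wide matrix. The set $\{u:uu^\top\in\mathcal K\}$ is compact. It is convex because $u\mapsto uu^\top$ is convex in the order $\preceq$ and $\mathcal K$ is closed downward.

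Let $G=(w(J)B_J^{1/2})_J$ and $S=GG^\top$. Write $G=S^{1/2}O$, where $O$ has orthonormal rows. Then

$$\langle G,u\rangle\le\|S^{1/2}u\|_{\rm tr}=\operatorname{tr}\big[(S^{1/2}uu^\top S^{1/2})^{1/2}\big].$$

For any given $U$, equality holds at $u=U^{1/2}RO$ for a suitable orthogonal $R$, by polar decomposition. Hence

$$\nu\Big(\sum_Jw(J)^2B_J\Big)=\max_{uu^\top\in\mathcal K}\ \sum_tw_t\sum_{J\ni t}\operatorname{tr}(B_J^{1/2}u_J).$$

In particular, the left side is convex in $w$. Exchanging $\min_w$ and $\max_u$ gives the two displayed properties. Finally, multiply each $u_J$ on the right by an orthogonal matrix that makes $B_J^{1/2}u_J$ positive semidefinite. This preserves $u_Ju_J^\top$ and cannot decrease the trace. ∎

**The bound $\mathcal E\le\Psi$.** Set $z_1=0$ and $z_{t+1}=z_t-w_tAg_t$, where $g_T=\nabla f(x_T)$ is used only in the analysis. The iterates of Lemma 6 are then those of (2). Expanding $|z_{t+1}-x_*|_{A^{-1}}^2$ and summing gives

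$$\sum_tw_t\langle g_t,z_t-x_*\rangle\le\tfrac12|x_*|_{A^{-1}}^2+\tfrac12\sum_tw_t^2|g_t|_A^2.$$

Take expectations and apply Lemmas 6 and 7(a).

## C Proof of the Upper Bound in Theorem 1

Let $w$ attain $\Phi$, and write $S=S(w)$. Put $\gamma_s=\nabla f(y_s)$ and $\Gamma_B=\frac1N\sum_{s\in B}\gamma_s$.

### C.1 Regret in terms of estimation errors

For a node $P$ of height $k$, let $z_P$ be its argument in $\mathrm{Run}$ and $\tilde\Gamma_P$ its return value. Define

$$R_P=\frac1N\sum_{s\in P}\langle\gamma_s,z_s-z_P\rangle+\frac{\lambda_k}2|\Gamma_P|_A^2.$$

Suppose $P$ has children $B,B'$. Since $\lambda_{k-1}-\lambda_k=\lambda_k/\ell$, expanding $|\Gamma_B+\Gamma_{B'}|_A^2$ gives

$$\begin{aligned}R_P-R_B-R_{B'}&=\lambda_k\langle\Gamma_{B'},A(\Gamma_B-\tilde\Gamma_B)\rangle-\frac{\lambda_k}{2\ell}\big(|\Gamma_B|_A^2+|\Gamma_{B'}|_A^2\big)\\&\le\frac{\lambda_k\ell}2|\Gamma_B-\tilde\Gamma_B|_A^2.\end{aligned}$$

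At a leaf, $R_s=\lambda_0|\gamma_s|_A^2/(2N^2)$.

The return rule implies

$$\Gamma_P-\tilde\Gamma_P=(\Gamma_B-\hat\Gamma_B)+(\Gamma_{B'}-\tilde\Gamma_{B'}).$$

Starting from any left child, unroll this identity along the path that always turns right. This produces at most $\ell$ terms, the last of which is $\gamma_s/N$ for a leaf $s$. The paths from distinct left children are disjoint. By Cauchy–Schwarz and $\lambda_k\le e$,

$$R_{\rm root}\le\frac e2\Big[\ell^2\sum_{B\text{ left}}|\Gamma_B-\hat\Gamma_B|_A^2+(\ell^2+1)\frac{\operatorname{tr}(A\Lambda)}N\Big]. \tag{3}$$

Apply Lemma 6 with $N$ equal weights. Since $\lambda_\ell=1$ and $z_{\rm root}=0$,

$$f(y_N)-f_*\le R_{\rm root}-\tfrac12|\Gamma_{\rm root}|_A^2-\langle\Gamma_{\rm root},x_*\rangle\le R_{\rm root}+\tfrac12|x_*|_{A^{-1}}^2. \tag{4}$$

### C.2 Accuracy of replay

Fix a left child $B$ with sibling $B'$. Put $C=C(B')$ and $\bar\gamma=\frac1{|B|}\sum_{s\in B}\gamma_s$. Then $\bar\gamma\bar\gamma^\top\preceq\Lambda$, and $\bar\gamma$ is determined before the first call that $B'$ owns.

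For each such call, let $h_t=\ell g_t$ if the height of $B'$ was drawn, and $h_t=0$ otherwise. Given the past, $\mathbb E h_t=\bar\gamma$ and $\mathbb E h_th_t^\top\preceq\ell M_t$. Moreover,

$$\frac N{|B|}(\hat\Gamma_B-\Gamma_B)=-C\Lambda^{-1}\bar\gamma+C\sum_tM_t^{-1}(h_t-\bar\gamma).$$

The summands are martingale differences. The second-moment matrix of the right side is therefore at most

$$C\Big(\Lambda^{-1}+\ell\sum_tM_t^{-1}\Big)C\preceq\ell C.$$

Since $|B|=|B'|$, we obtain

$$\mathbb E|\Gamma_B-\hat\Gamma_B|_A^2\le\ell\,(|B'|/N)^2\operatorname{tr}\big(AC(B')\big). \tag{5}$$

### C.3 From virtual time to real time

Let $t(s)=\min\{t:n_t\ge s\}$, which exists because $n_T=N$. A node $B=[a,b]$ has $C(B)=C_I$ for $I=[t(a),t(b)]$.

For $J\in\mathcal D$, let $v_B(J)=\frac1N\#\{s\in B:t(s)\in J\}$. The interval $I$ is a disjoint union of at most $2\ell$ members $J$ of $\mathcal D$, and each of these satisfies $C_I\preceq C_J$. By Cauchy–Schwarz,

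$$(|B|/N)^2C(B)\preceq2\ell\sum_{J\in\mathcal D}v_B(J)^2C_J.$$

Summing over the nodes of one height, $\sum_Bv_B(J)\le w(J)+1/N$. Also $|\mathcal D|\le N$ and $C_J\preceq\Lambda$. The singletons in $\mathcal D$ give $S\succeq\Lambda/T\succeq2\Lambda/N$. Therefore, at each height,

$$\sum_B(|B|/N)^2C(B)\preceq2\ell\,(2S+2\Lambda/N)\preceq6\ell S.$$

There are $\ell$ heights below the root, so (3) and (5) give

$$\mathbb ER_{\rm root}\le\frac e2(6\ell^5+\ell^2)\operatorname{tr}(AS)\le\tfrac12\operatorname{tr}(A\cdot20\ell^5S).$$

Choose $A$ by Lemma 7(a) for the matrix $20\ell^5S$. By (4), the expected error is at most $\sqrt{20}\,\ell^{5/2}\Phi\le5\ell^{5/2}\Phi$. ∎

## D Proof of the Lower Bound in Theorem 1

Write $\|x\|_\Lambda=\|\Lambda^{1/2}x\|_{\rm tr}$. The nuclear and spectral norms are dual, so $gg^\top\preceq c^2\Lambda$ if and only if $\langle g,x\rangle\le c\|x\|_\Lambda$ for all $x$. Also, $xx^\top\in\mathcal K$ implies $\|x\|_\Lambda\le\nu(\Lambda)$.

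We attach a convex function to each dyadic interval. The algorithm will be unable to affect this function before the interval begins, or to make it appreciably negative before the interval ends.

### D.1 The instance

For $J\in\mathcal D$, let $Q_J\in\mathbb R^{d\times m}$ be disjoint column blocks of a uniformly random orthogonal matrix. Independently, let $Z_J\in\mathbb R^{n\times m}$ have i.i.d. $\mathcal N(0,1/m)$ entries. Call the draw *valid* if all singular values of all $Z_J$ lie in $[0.9,1.1]$. This has probability tending to one as $m\to\infty$.

Set

$$\beta=(18\ell)^{-1/2},\qquad \theta=0.4\,\Phi,\qquad R=\theta+3\sqrt\ell\,\nu(\Lambda).$$

Take $\delta,\varepsilon>0$ with $2\ell\varepsilon<\delta$ and $\ell\varepsilon+T\delta<\theta$. Define

$$\begin{aligned}\psi_J(x)&=\langle Z_J,C_J^{1/2}xQ_J\rangle+\tfrac12\|C_J^{1/2}xQ_J\|_{\rm tr},\\ F_t(x)&=\sum_{J\ni t}\psi_J(x)-t\delta\qquad(1\le t\le T),\\ F_0(x)&=3\sqrt\ell\,\|x\|_\Lambda-R,\\ f(x)&=\beta\max\{F_0(x),F_1(x),\dots,F_T(x),-\theta\}.\end{aligned}$$

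To define $\nabla f$, select the first maximizing branch and use a fixed measurable subgradient of the nuclear norm. For $t\ge1$, the resulting subgradient of $F_t$ is

$$\sum_{J\ni t}C_J^{1/2}\big(Z_J+\tfrac12W_J\big)Q_J^\top,$$

where $W_J$ depends only on $xQ_J$ and has spectral norm at most one.

For a valid draw, orthogonality of the $Q_J$ bounds the Gram matrix of this subgradient by $4\ell\Lambda$. For $F_0$ the bound is $9\ell\Lambda$. Hence $\nabla f\nabla f^\top\preceq\Lambda/2$. It also follows that when $\|x\|_\Lambda>R$, the branch $F_0$ is selected and $f(x)>0$.

The oracle returns

$$g_t=\nabla f(x)+(2\ell)^{-1/2}M_t^{1/2}\sum_{J\ni t}\Xi_{t,J}Q_J^\top,$$

where the $\Xi_{t,J}$ are fresh matrices with the law of $Z_J$. The noise has second moment $M_t/2$, so (1) holds.

Take $u_J$ from Lemma 7(b) with $B_J=C_J$, and set

$$x_*=-\sum_Ju_J(Z_JZ_J^\top)^{-1/2}Z_JQ_J^\top.$$

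Then $x_*x_*^\top=\sum_Ju_Ju_J^\top\in\mathcal K$. With $E_J=C_J^{1/2}u_J\succeq0$,

$$\psi_J(x_*)=-\operatorname{tr}\big(E_J(Z_JZ_J^\top)^{1/2}\big)+\tfrac12\operatorname{tr}E_J\le-0.4\operatorname{tr}E_J.$$

So $F_t(x_*)\le-\theta$ for every $t\ge1$, and $F_0(x_*)\le-\theta$ by the choice of $R$. Thus $x_*$ is a minimizer and $f_*=-\beta\theta$.

### D.2 What the algorithm can know

Introduce independent copies $\Xi'_{t,J}$ of the noise. Let the oracle use $\Xi_{t,J}$ when the selected branch is some $F_\tau$ with $\tau\in J$, and $\Xi'_{t,J}$ otherwise. This choice does not depend on either matrix, so the law of the run is unchanged. For $t\in J$, put

$$Y_{t,J}=\beta C_J^{1/2}Z_J+(2\ell)^{-1/2}M_t^{1/2}\Xi_{t,J}.$$

Let $\mathcal H_t$ be the $\sigma$-field generated by:

- the algorithm's random seed and all the $\Xi'$;
- the $Q_J$ with $\min J\le t$;
- the $Z_J$ with $\max J<t$;
- the $Y_{s,J}$ with $s<t$.

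Suppose call $t$ selects $F_\tau$ with $0\le\tau\le t$. Each $J\ni\tau$ has either ended, in which case $Z_J$ is $\mathcal H_t$-measurable, or contains $t$, in which case $Z_J$ enters the answer only through $Y_{t,J}$. The answer is therefore a function of $\tau$, the query, and the variables generating $\mathcal H_{t+1}$.

For each fixed sequence $\boldsymbol\tau=(\tau_1,\dots,\tau_{T-1})$ with $0\le\tau_t\le t$, feed the algorithm the answers given by these functions, whether or not $\tau_t$ is the true branch. This defines simulated points $x_t^{\boldsymbol\tau}$, each $\mathcal H_t$-measurable. The number of sequences does not depend on $m$ or $d$.

**Claim.** As $d\to\infty$ and then $m\to\infty$, the following event has probability tending to one, uniformly over algorithms. The draw is valid, and every $x=x_t^{\boldsymbol\tau}$ with $\|x\|_\Lambda\le R$ satisfies

$$\psi_J(x)\ge-\varepsilon\ \text{ if }t\in J,\qquad\quad \psi_J(x)\le\varepsilon\ \text{ if }\min J>t. \tag{6}$$

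*Proof.* By a union bound, it suffices to treat one triple $(\boldsymbol\tau,t,J)$. Note that $\|C_J^{1/2}x\|_F\le R$.

Suppose $\min J>t$. Given $\mathcal H_t$, the frame $Q_J$ is uniform in a subspace of dimension at least $d-m|\mathcal D|$. Hence

$$\mathbb E\big[\|C_J^{1/2}xQ_J\|_F^2\,\big|\,\mathcal H_t\big]\le\frac{mR^2}{d-m|\mathcal D|}.$$

For valid draws, $\psi_J(x)\le2\sqrt n\,\|C_J^{1/2}xQ_J\|_F$. Markov's inequality settles this case.

Suppose $t\in J$. The only variables generating $\mathcal H_t$ that depend on $Z_J$ are the Gaussian observations $Y_{s,J}$ with $s<t$. Given these, the columns of $Z_J$ are independent Gaussians with covariance $(\mathrm{Id}+P)^{-1}/m$, where

$$P=2\ell\beta^2\,C_J^{1/2}\Big(\sum_{s\in J,\ s<t}M_s^{-1}\Big)C_J^{1/2}\preceq\tfrac19\mathrm{Id}.$$

The conditional mean $\hat Z$ has i.i.d. centered Gaussian columns with covariance

$$\frac{\mathrm{Id}-(\mathrm{Id}+P)^{-1}}m\preceq\frac{\mathrm{Id}}{10m}.$$

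By the law of large numbers, the spectral norm of $\hat Z$ is at most $\frac12$ with probability tending to one. In that case the nuclear norm term absorbs the contribution of $\hat Z$, leaving

$$\psi_J(x)\ge\langle Z_J-\hat Z,\ C_J^{1/2}xQ_J\rangle.$$

Given $\mathcal H_t$, the right side is centered and has variance at most $R^2/m$. Chebyshev's inequality completes the proof of the claim. ∎

### D.3 Conclusion

Work on the event of the claim. We show by induction that the true run is one of the simulated runs. Suppose $x_t=x_t^{\boldsymbol\tau}$ for some $\boldsymbol\tau$ with the same history.

If $\|x_t\|_\Lambda>R$, the branch $F_0$ is selected. Otherwise, take any $t'>t$. Intervals containing both $t$ and $t'$ cancel in $F_{t'}-F_t$. Intervals containing $t'$ but not $t$ begin after $t$. By (6),

$$F_{t'}(x_t)-F_t(x_t)\le2\ell\varepsilon-\delta<0,\qquad F_t(x_t)\ge-\ell\varepsilon-T\delta>-\theta.$$

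So the selected branch is $F_\tau$ for some $\tau\le t$, and the induction continues.

At $t=T$, both cases give

$$f(x_T)-f_*\ge\beta(\theta-\ell\varepsilon-T\delta).$$

The error is non-negative on every valid instance. Averaging over the draw, some valid instance has expected error at least $1-o(1)$ times this bound. Letting $\delta,\varepsilon\to0$ gives

$$\mathcal E\ge\frac{0.4\,\Phi}{\sqrt{18\ell}}\ge\frac\Phi{11\sqrt\ell}.\qquad∎$$

## E Proof of Theorem 2 and Its Corollaries

### E.1 Proof of Theorem 2

Let the intervals be $I_1,\dots,I_r$ in order, and let $V$ be the claimed lower bound. Apply Lemma 7(b) with $B_I=\Lambda_I/(1+p(I^\circ))$. Since the intervals are disjoint, $\operatorname{tr}(B_I^{1/2}u_I)\ge V$ for each $I$.

**The instance.** Fix an integer $m$ and put $k_t=\lceil p_tm\rceil\le m$. Give each interval its own index set $\mathcal A_I$ of size $m_I=m+\sum_{t\in I^\circ}k_t$. For all indices $j$, let $O_j\in\mathbb R^{n\times d}$ be disjoint row blocks of a uniformly random orthogonal matrix. Fix $\delta>0$. For each $m$-element set $X\subseteq\mathcal A_{I_i}$, define

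$$F_X(x)=m^{-1/2}\sum_{j\in X}\langle\Lambda_{I_i}^{1/2}O_j,x\rangle-i\delta.$$

Its gradient has Gram matrix $\Lambda_{I_i}\preceq\Lambda$. Put

$$\theta=\min_I\sqrt{m/m_I}\,\operatorname{tr}(\Lambda_I^{1/2}u_I),\qquad R=\theta+(1+\delta)\nu(\Lambda),$$

$$f(x)=\frac1{1+\delta}\max\Big\{(1+\delta)\|x\|_\Lambda-R,\ \max_XF_X(x),\ -\theta\Big\}.$$

Break ties in a fixed order. Then $\nabla f\nabla f^\top\preceq\Lambda$. If $\|x\|_\Lambda>R/\delta$, the norm branch is selected and $f(x)>0$.

The point

$$x_*=-\sum_Im_I^{-1/2}\,u_I\sum_{j\in\mathcal A_I}O_j$$

has Gram matrix $\sum_Iu_Iu_I^\top\in\mathcal K$, and every branch is at most $-\theta$ there. So $f_*=-\theta/(1+\delta)$. Also $\liminf_{m\to\infty}\theta\ge V$.

**The oracle.** Suppose $t\in I^\circ$ and the selected branch is $F_X$ with $X\subseteq\mathcal A_I$. Draw a uniform $k_t$-element subset $X'\subseteq X$ and return

$$g_t=\frac{\sqrt m}{(1+\delta)k_t}\sum_{j\in X'}\Lambda_I^{1/2}O_j.$$

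This is unbiased, and $g_tg_t^\top\preceq(m/k_t)\Lambda_I\preceq M_t$. In every other case, return $\nabla f(x)$. Say that an answer *names* the indices $j$ whose $O_j$ occur in it.

**Hidden indices.** Label each answer by its branch and, if one was drawn, by $X'$. The answer is determined by its label, the query, and the blocks it names. As in Appendix D.2, each of the finitely many label sequences defines a simulated run.

The $t$-th point $x$ of a simulated run depends only on the seed and on the blocks named earlier. Given these, any other block is uniform in their orthogonal complement. Fix $0<\varepsilon<\delta/2$. By Chebyshev's inequality and a union bound, with probability tending to one as $d\to\infty$,

$$|\langle\Lambda_I^{1/2}O_j,x\rangle|\le\varepsilon/\sqrt m$$

for every simulated point $x$ with $\|x\|_\Lambda\le R/\delta$, every $I$, and every $j\in\mathcal A_I$ not named before $x$. The true run is one of the simulated runs.

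**Progress.** On this event, we maintain the following invariant. Before step $t\in I_i$, no index of a later interval has been named, and at most $\sum_{s\in I_i,\,s<t}k_s$ indices of $I_i$ have been named.

The invariant leaves at least $m$ unnamed indices in $\mathcal A_{I_i}$. If $\|x_t\|_\Lambda\le R/\delta$, they give a branch with value at least $-\varepsilon-i\delta$. Every branch of a later interval has value at most $\varepsilon-(i+1)\delta$, which is smaller. If $\|x_t\|_\Lambda>R/\delta$, nothing is named. In both cases no later interval is selected, and a call $t\in I_i^\circ$ names at most $k_t$ indices of $I_i$. The invariant is preserved.

At $t=T$ we obtain

$$f(x_T)-f_*\ge\frac{\theta-\varepsilon-r\delta}{1+\delta}.$$

Average over the instance. Then let $d\to\infty$, $\delta\to0$ and $m\to\infty$, in that order. ∎

### E.2 Proof of Corollary 3

Write $M_t=\Lambda/p_t$, with $p_T=1$. Theorem 2, applied to the single interval $[T]$ with $\Lambda_{[T]}=\Lambda$, gives $\mathcal E\ge\nu(\Lambda)/\sqrt{p_{1:T}}$. The weights $w_t=p_t/p_{1:T}$ give $\sum_tw_t^2M_t=\Lambda/p_{1:T}$, so $\Psi$ is at most the same quantity. Since $\mathcal E\le\Psi$, equality holds. ∎

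### E.3 Proof of Corollary 4

Let $w$ attain the minimum in Theorem 2. Set $w'_t=w(I)p_t/p(I^\circ)$ for $t\in I^\circ$, and $w'_t=0$ at the last point of each interval. Then $w'\in\Delta$, and

$$\sum_{t\in I}(w'_t)^2M_t\preceq\frac{\kappa\,w(I)^2\Lambda_I}{p(I^\circ)}\preceq\kappa\Big(1+\frac1h\Big)\frac{w(I)^2\Lambda_I}{1+p(I^\circ)}.$$

Summing over $I$ and applying $\nu$ proves the first statement.

For continuous $M$, choose $p\in(0,1]$ with $pM(s)\preceq\Lambda$ for all $s$. Given $\kappa>1$, cut $[0,1]$ into finitely many intervals of positive length, each containing a point $s_I$ such that throughout the interval

$$\kappa^{-1/2}M(s_I)\preceq M(s)\preceq\kappa^{1/2}M(s_I).$$

Use the induced partition of $[T]$, with $p_t=p$ and $\Lambda_I=p\kappa^{-1/2}M(s_I)$. Then $h\to\infty$ as $T\to\infty$, so $\limsup\Psi/\mathcal E\le\sqrt\kappa$. Let $\kappa\to1$. ∎

## F Proof of Theorem 5

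**Upper bound.** Any $J^\circ$ contains at least $\lfloor(|J|-1)/b\rfloor$ multiples of $b$, so $C_J\preceq\mathrm{Id}/|J|$. Uniform weights give $S(w)\preceq(\ell/T)\mathrm{Id}$, and hence $\Phi\le2\sqrt{\ell/T}$. Apply Theorem 1.

**Lower bound.** Write $x=(x^1,x^2)$ for the two rows. Simulate the deterministic algorithm as follows. When it produces $x_t$, choose a unit vector $v_t$ orthogonal to $x_1^1,\dots,x_t^1$ and to $v_1,\dots,v_{t-1}$. Let $\tau_t$ be the smallest maximizer of $\langle v_s,x_t^1\rangle$ over $s\le t$. If $t<T$, answer $(v_{\tau_t},0)$.

Afterwards, choose a unit vector $e$ orthogonal to all $v_t$ and all $x_t^2$. All these choices are possible because $d>2T$. Let $Q=\{\tau_t:t<T,\ b\mid t\}$, so $|Q|\le b$. Define

$$f(x)=\max\Big\{\max_{s\le T}\big[\langle v_s,x^1\rangle+b^{-1/2}\mathbf 1_{s\notin Q}\langle e,x^2\rangle\big],\ -b^{-1/2}\Big\},$$

and select the first maximizing branch. The point $x_*=(-b^{-1/2}\sum_{s\in Q}v_s,\,-e)$ has rows of norm at most one and attains $f_*=-b^{-1/2}$.

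The oracle reports the first row of $\nabla f$ exactly. It reports the second row exactly when $b\mid t$. At other calls it multiplies the second row by an independent variable that equals $2T$ with probability $1/(2T)$, and zero otherwise. The two rows are orthogonal, so (1) holds.

With probability at least $\frac12$, all these multipliers vanish. On this event the true run equals the simulation. Indeed, $\langle e,x_t^2\rangle=0$, and $\langle v_s,x_t^1\rangle=0$ for all $s\ge t$, so branch $\tau_t$ is selected at $x_t$. Its second row is erased when $b\nmid t$. When $b\mid t$, the second row is zero because $\tau_t\in Q$.

Finally, branch $T$ gives $f(x_T)\ge0$. The expected error is therefore at least $\frac12b^{-1/2}=\frac12T^{-1/4}$. ∎
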